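# Grouping, Splitting and Recording: A Trilemma for Counterfactual Graphical Causal Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robins and Richardson (2010) compared three counterfactual readings of a causal DAG: the minimal counterfactual model (MCM), the FFRCISTG model and the non-parametric structural equation model (NPSEM). We ask which other readings are possible. For variables with finitely many states, we consider every class of counterfactual laws that contains the NPSEMs, validates the g-formula and is preserved by two elementary treatment regimes. We examine three rules for redrawing a graph: *grouping* variables into one vertex, *splitting* an outcome with independent components into several vertices, and *recording* the natural value of a variable. No class obeys all three. The FFRCISTG model is the only class that obeys splitting and recording. On positive distributions, every class that obeys grouping and recording identifies exactly the same counterfactual means as the NPSEM. Likewise, every class that obeys grouping and splitting identifies exactly the same rational parameters as the MCM, taken here to be the weakest model validating the g-formula. These statements hold for every DAG, with or without hidden variables.

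## 1 Introduction

An investigator who draws a causal graph must first decide what its vertices are. Ten years of smoking may be one vertex or ten. Two outcomes may be drawn separately or as a vector. The treatment a subject would choose may or may not be distinguished from the treatment received. Such decisions are usually regarded as bookkeeping.

A second decision is regarded as philosophical: which independences among counterfactuals does the graph assert? Robins and Richardson (2010), hereafter RR, distinguish three answers. The NPSEM of Pearl (2000) identifies the pure direct effect (PDE). The Finest Fully Randomized Causally Interpretable Structured Tree Graph (FFRCISTG) model of Robins (1986) does not, although it identifies the effect of treatment on the treated (ETT). The MCM fails to identify even the ETT once treatment has three levels. All three make the same predictions for experiments that set variables to given values.

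We show that the bookkeeping conventions settle the philosophical question. We call a class of counterfactual laws a *theory* if it meets three requirements common to these models. A theory need not be defined by independence statements. We then formalize the three conventions above as rules for redrawing a graph, and prove the following for variables with finitely many states.

- No theory obeys all three rules.
- Each of the three models obeys exactly two.
- Any two rules determine which counterfactual means are identified from positive distributions, in every graph.

Thus the three models represent the three ways of giving up one rule. For the FFRCISTG model the characterization is exact as a class of laws. For the other two it concerns identification, and we show that it cannot be strengthened to equality of classes.

One consequence bears directly on the debate over direct effects. Grouping is valid under the MCM, and recording under the FFRCISTG model. Neither model identifies the PDE. Yet any theory that accepts both rules implies the mediation formula of Pearl (2001), together with every other identifying formula for a counterfactual mean that the NPSEM provides.

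Several ingredients are known. Recording is the expansion used for the ETT by Robins et al. (2007) and Geneletti and Dawid (2007). It underlies single world intervention graphs (Richardson and Robins, 2013) and the framework of Dawid (2021), and our Lemma 5 is implicit in that literature; see Richardson and Robins (2023). What we call the edge model is the FFRCISTG model of the edge-expanded graph of Robins et al. (2022). They introduce that expansion as a substantive hypothesis, whereas we derive its independences from two rules. Shpitser and Tchetgen Tchetgen (2016) relate effects of several treatments on the treated to path interventions, which is the phenomenon behind the failure of grouping under the FFRCISTG model.

Anand et al. (2023) and Nykänen et al. (2026) study grouping within a fixed causal model. Recent comparisons of the NPSEM and FFRCISTG models (Levis and Bonvini, 2026; Nabi and Benkeser, 2026) also take the models as given. Closest in spirit is Zhao (2025), who uses behavior under hidden variables to choose among interpretations of a mixed graph. We know of no earlier impossibility or uniqueness theorem of the present kind.

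Section 2 defines theories, and Section 3 states the rules and the main theorem. Sections 4–6 treat the three pairs of rules, and Section 7 treats all three together. Section 8 concludes. The appendices determine which groupings preserve the FFRCISTG model and establish two limits of the main theorem.

## 2 Counterfactual Theories

### 2.1 Systems and models

A *system* consists of a DAG $G$ with vertices $V_1,\dots,V_M$ in topological order, finite state spaces $\mathcal V_j$, and a joint law for the one-step-ahead counterfactuals $V_j(pa_j)$. The factual variables and all other counterfactuals are obtained by recursive substitution. As in RR, $V_j(pa_j)$ exists even if $pa_j$ has factual probability zero. We identify systems that differ only in the names of vertices or states.

An *entry* is a pair $e=(j,pa_j)$, and $V_e$ denotes $V_j(pa_j)$. The *table* of $V_j$ is the array of all the $V_j(pa_j)$. A *world* is a point $v\in\prod_j\mathcal V_j$. It *contains* the entries $(j,pa_j)$ for which $pa_j$ agrees with $v$, and we write $V_j(v)$ for the corresponding counterfactuals.

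The *kernels* of a system are
$$p_j(w_j\mid pa_j)=\Pr\{V_j(pa_j)=w_j\}.$$
The system is *positive* if all these numbers are positive.

For worlds $v^1,\dots,v^M$ and $w$, consider the events
$$\{V_j(v^j)=w_j\},\qquad j=1,\dots,M. \tag{1}$$
We use four classes of systems, each containing the next.

- **MCM:** the events (1) are mutually independent whenever $v^1=\dots=v^M=w$.
- **FFRCISTG model:** they are mutually independent whenever $v^1=\dots=v^M$. This is the form given in Theorem 1 of RR.
- **Edge model:** they are always mutually independent.
- **NPSEM:** the $M$ tables are mutually independent.

For any set $R$ of vertices, recursive substitution gives
$$\{V(v_R)=v\}=\bigcap_{j\notin R}\{V_j(v)=v_j\}. \tag{2}$$
Hence a system is an MCM exactly when the g-formula
$$\Pr\{V(v_R)=v\}=\prod_{j\notin R}p_j(v_j\mid pa_j) \tag{3}$$
holds for all $R$ and $v$. In a positive MCM, taking $R=\emptyset$ shows that the kernels are the factual conditional distributions.

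In examples, the *uniform law* makes all entries independent and uniform. We write $s(y)=2y-1$ for binary $y$, and let $\zeta$ take the values $0,1,-1$ at $0,1,2$ modulo 3.

**Remark.** Our definition of the MCM is the conclusion of RR's Corollary 3. Their condition (7) is slightly stronger. Let $A$ and $B$ be ternary parentless vertices with a binary child $Y$, and multiply the uniform law by
$$1+\tfrac12\zeta(A+1)\zeta(B)s(Y(0,0)).$$
Then (3) holds, but $\{B,Y(0,0)\}$ is not independent of $I(A=0)$, as their (7) requires in the order $(A,B,Y)$. We use the weaker version because (3) makes it minimal in the sense they intend.

### 2.2 Theories

Two elementary treatment regimes turn one system into another.

- To *fix* a vertex is to replace its table by a constant and delete the arrows into it. Its state space is unchanged.
- Let $X$ be parentless and constant, and let $W$ be another vertex with the same state space that is not a descendant of $X$. To *tie* $X$ to $W$ is to delete $X$ and let its children read $W$ in its place. This is the dynamic regime "set $X$ equal to $W$".

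**Definition 1** *A* theory *is a class $\mathcal T$ of systems such that*

- (T1) *$\mathcal T$ contains every NPSEM;*
- (T2) *$\mathcal T$ is closed under fixing and tying;*
- (T3) *every member of $\mathcal T$ satisfies the g-formula (3).*

In words, $\mathcal T$ lists the systems whose graph is to count as causally correct. Independent errors suffice for correctness, correctness survives a treatment regime, and a correct graph predicts the results of experiments.

### 2.3 Identification

Consider a given graph with given state spaces. By *data* we mean any function $D(p)$ of the kernels. By (3), this covers the factual law of any subset of the variables, the others being hidden. It also covers the laws obtained in any collection of experiments that set variables.

A *counterfactual mean* is $E[g]$ for a function $g$ of the tables. A *rational parameter* is a ratio of polynomials in counterfactual means. Conditional means, risk ratios and odds ratios are examples.

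A parameter is *identified under $\mathcal T$ from $D$* if it takes the same value at any two positive members of $\mathcal T$ that have the same data and at which it is defined.

## 3 Three Rules for Redrawing a Graph

A class of systems *obeys* a rule if it is closed under the corresponding operation.

**Grouping.** Let $C$ be a nonempty set of vertices that no directed path leaves and then re-enters. Let $\phi$ map the joint state space of $C$ onto a set $\mathcal W$. Suppose that, with probability one, every table outside $C$ depends on $v_C$ only through $\phi(v_C)$. This always holds when $\phi$ is the identity. Replace $C$ by one vertex $W$ that inherits the outside parents and children of $C$, with
$$W(pa)=\phi\{V_C(pa)\}.$$
Here $V_C(pa)$ is obtained by recursive substitution within $C$. When $C$ is a single vertex we call this *recoding*.

**Splitting.** Let $W=(W_1,\dots,W_k)$ be a childless vertex with a product state space. Suppose that $W_1(pa),\dots,W_k(pa)$ are mutually independent for each $pa$. Replace $W$ by childless vertices $W_1,\dots,W_k$. Each keeps the parents of $W$, except that it may drop any on which its table does not depend.

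**Recording.** Replace a vertex $V_j$ by a pair $V_j^*\to V_j$. The natural value $V_j^*$ inherits the parents and the table of the old vertex. The new $V_j$ inherits its children and copies its parent, so that $V_j(v_j^*)=v_j^*$. This is the construction in RR's Figure 7.

**Example 1** Let $X,U,U'$ be independent fair coins. Treatment $X$ affects a pair of outcomes $W=(Z,Y)$, with $W(0)=(U,U')$ and $W(1)=(U',U)$. The graph $X\to W$ describes a randomized trial, and the system is an NPSEM.

The outcomes are independent in each arm, so we split $W$ to obtain $Z\leftarrow X\to Y$. We group $X$ and $Z$ into an exposure $A=(X,Z)$. We then record its natural value, obtaining $A^*\to A\to Y$. For $a=(1,0)$, the g-formula on this graph gives
$$\Pr\{A^*=(0,0),\,Y(a)=1\}=1/8.$$
The true probability is zero, since $A^*=(0,0)$ implies $U=0$, while $Y(a)=U$.

**Lemma 2** *The four models of Section 2.1 are theories. The MCM obeys grouping and splitting. The FFRCISTG model obeys splitting and recording. The NPSEM and the edge model obey grouping and recording.*

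*Proof:* Conditions (T1) and (T3) follow from the inclusions among the models. Fixing replaces one member of each independent family by a constant. After tying $X$ to $W$, each world corresponds to an old world in which $X$ and $W$ agree, and each table is a function of its old version. So (T2) holds.

*Grouping.* For an NPSEM, the table of $W$ is a function of the tables in $C$. For the MCM and the edge model, use the disjoint union
$$\{W(pa)=w\}=\bigcup_{v_C:\,\phi(v_C)=w}\ \bigcap_{j\in C}\{V_j(v_C,pa)=v_j\}. \tag{4}$$
In the edge model, each term is independent of any choice of events (1) for the outside vertices. In the MCM, the outside events belong to a new world whose $W$-coordinate is $w$. They are therefore events of the corresponding old world for every $v_C$ in the union. In both cases, summing over $v_C$ gives the required factorization.

*Splitting.* In the FFRCISTG model, $W(v)$ is independent of the other counterfactuals in the world $v$. In the MCM, the $W$-coordinate of $v$ can be varied without changing any other event, because $W$ is childless. So the random vector $W(v)$ is independent of those events. In both cases its components are independent by assumption.

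*Recording.* This only adds a nonrandom table. The random counterfactuals in a new world are those in a single old world. $\square$

Call a system an *aggregate* if it can be obtained from an FFRCISTG by finitely many groupings. Our main result is the following.

**Theorem 3** *For systems with finite state spaces:*

(a) *The FFRCISTG model is the only theory that obeys splitting and recording.*

(b) *Among theories that obey grouping and recording, the NPSEM is the smallest and the edge model is the largest. For every graph and all data, these theories identify the same counterfactual means.*

(c) *Among theories that obey grouping and splitting, the class of aggregates is the smallest and the MCM is the largest. For every graph and all data, these theories identify the same rational parameters. If they identify $E[g]$, then $g$ is a linear combination of indicators of the experimental events (2).*

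(d) *No theory obeys all three rules. Indeed, a class that satisfies (T1) and (T2) and obeys all three contains every system.*

*Identification in (b) and (c) refers to positive systems, as in Section 2.3.*

By Lemma 2 and part (d), each model violates the rule not listed for it.

## 4 Splitting and Recording: The FFRCISTG Model

The *open form* of a system is constructed as follows. For each $i$, introduce a parentless constant vertex $X_i$ with state space $\mathcal V_i$. Give $V_j$ its original table, but let it read $X_i$ in place of each parent $V_i$. Every $V_j$ is now childless.

Tying $X_i$ to $V_i$ for $i=1,\dots,M$ restores the original system. Each tie is permitted, because at every stage the proper descendants of $X_i$ are among the $V_j$ with $j>i$.

**Lemma 4** *A theory that obeys splitting contains every FFRCISTG.*

*Proof:* Given an FFRCISTG, form the system consisting of the constants $X_1,\dots,X_M$ and a single child
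$$W(x)=\{V_1(x),\dots,V_M(x)\}.$$
Only one table is random, so this system is an NPSEM and belongs to the theory. For each $x$, the components of $W(x)$ are independent by the FFRCISTG condition. Splitting $W$ gives the open form, and tying gives the original system. $\square$

**Lemma 5** *A theory that obeys recording contains only FFRCISTGs.*

*Proof:* Record every vertex of a member of the theory. By (T3) the result is an MCM. In its world $(v^*,v)$, the events for the starred vertices are $\{V_j(v)=v_j^*\}$, written in terms of the original tables. These events are mutually independent, and $v^*$ is arbitrary. $\square$

Lemmas 2, 4 and 5 prove Theorem 3(a). Since the class of laws is determined, the two rules also determine every sharp bound, including RR's bounds on the PDE.

## 5 Grouping and Recording: The NPSEM

### 5.1 The chain of histories

**Lemma 6** *A theory that obeys grouping and recording is contained in the edge model.*

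*Proof:* We redraw a member of the theory as a chain. At stage $j$, the system will consist of a chain ending in a vertex $H_j$ with state space $\mathcal V_1\times\dots\times\mathcal V_j$, together with $V_{j+1},\dots,V_M$. The latter keep their tables, but read from $H_j$ any parents they had among $V_1,\dots,V_j$. At stage 1, take $H_1=V_1$.

To reach the next stage, record $H_j$ and then record the copy. Name the resulting vertices
$$H_j\to K_j\to L_j.$$
Here $H_j$ has the old table, $K_j$ and $L_j$ copy their parents, and $L_j$ has the old children.

The vertex $V_{j+1}$ has no parent other than possibly $L_j$, and it is not an ancestor of $L_j$. We may therefore group $\{L_j,V_{j+1}\}$, with $\phi$ the identity. The new vertex $H_{j+1}$ has the single parent $K_j$ and the table
$$H_{j+1}(k)=\{k,\,V_{j+1}(k)\}.$$

At stage $M$ we have the chain $H_1\to K_1\to H_2\to\dots\to H_M$, which is an MCM by (T3). Given $v^1,\dots,v^M$ and $w$, choose the world of this chain with
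$$k_{j-1}=(v^j_1,\dots,v^j_{j-1}),\qquad h_j=(k_{j-1},w_j).$$
Its events $\{H_j(k_{j-1})=h_j\}$ are exactly the events (1). Hence those events are mutually independent. $\square$

In particular, in RR's Figure 1 we obtain $Y(x=1,z)\perp\!\!\!\perp Z(x=0)$. This is their condition (11), from which the mediation formula follows. No decomposition of the treatment into components has been assumed.

### 5.2 Identified means

The next lemma is a linear-algebraic counterpart of the completeness theory for counterfactual events (Shpitser and Pearl, 2008).

**Lemma 7** *If $E[g]$ is identified under the NPSEM from the kernels, then $g$ is a linear combination of products $\prod_jI\{V_j(v^j)=w_j\}$.*

*Proof:* Let $\mathcal A_j$ be the span of the functions $I\{V_j(pa_j)=w_j\}$ of table $j$. It contains the constants. Let $\delta$ be a signed measure on the values of table $j$ that annihilates $\mathcal A_j$.

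Take laws $\mu_1,\dots,\mu_M$ of full support for the tables. Replacing $\mu_j$ by $\mu_j+\epsilon\delta$, with $\epsilon$ small, gives another NPSEM with the same kernels. Hence $g$ integrates to zero against
$$\delta\otimes\bigotimes_{i\ne j}\mu_i.$$
Laws of full support span all signed measures. So $\delta$ annihilates $g$ for every value of the other tables. Thus $g$, as a function of table $j$, always lies in $\mathcal A_j$. This holds for each $j$, so $g\in\bigotimes_j\mathcal A_j$. $\square$

*Proof of Theorem 3(b):* The first statement follows from (T1) and Lemmas 2 and 6.

Suppose that $E[g]$ is identified under the NPSEM from $D$. Then it is identified from the kernels. By Lemma 7, its value at any member of the edge model equals its value at an NPSEM with the same kernels. It is therefore identified from $D$ under the edge model, and under every smaller theory. The converse follows from (T1). $\square$

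The restriction to means is needed. In RR's Figure 1 with binary variables, multiply the uniform law by
$$1+\epsilon\,s(Z(0))\,s(Z(1))\,s(Y(1,0)).$$
The result lies in the edge model and has the same kernels. Its principal stratum direct effect at $z=0$ is $\epsilon/2$, whereas every NPSEM with these kernels gives zero.

## 6 Grouping and Splitting: The MCM

By Lemma 4, a theory that obeys these two rules contains every aggregate. We show that aggregates reproduce, on a small scale, every pattern of dependence that the MCM allows.

For positive kernels $p$, let $\mu_p$ be the law with those kernels under which all entries are independent.

**Theorem 8** *Let $\mu$ be a positive MCM with kernels $p$. Then $(1-\lambda)\mu_p+\lambda\mu$ is an aggregate for all sufficiently small $\lambda>0$.*

We first classify the patterns of dependence, and then realize all of them in one finer system.

### 6.1 Two kinds of dependence

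A *monomial* is a product $\prod_{e\in F}z_e(V_e)$, where $F$ is a set of entries and each factor has mean zero under $\mu_p$.

- It is of *type I* if no world contains all of $F$.
- It is of *type II* if some world contains $F$, and $F$ has entries $e=(i,pa_i)$ and $e'=(j,pa_j)$ such that $V_i$ is a parent of $V_j$ and $z_e(a)=0$. Here $a$ is the value that $pa_j$ assigns to $V_i$.

**Lemma 9** *If $h$ is orthogonal in $L^2(\mu_p)$ to the indicators of all the events (2), then $h$ is a linear combination of monomials of types I and II.*

*Proof:* Let $\mathcal Z_e$ be the space of mean-zero functions of $V_e$. The entries are independent, so $L^2(\mu_p)$ is the orthogonal sum of the spaces
$$\mathcal L_F=\bigotimes_{e\in F}\mathcal Z_e.$$
This is the decomposition of Hoeffding (1948). If no world contains $F$, then $\mathcal L_F$ is spanned by monomials of type I.

Otherwise $F$ has one entry for each vertex in some set $S$. Call $i\in S$ *read* if it has a child in $S$. In that case $F$ assigns it a definite value $a_i$. For its entry $e$, put
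$$c_e=I(V_e=a_i)-\Pr(V_e=a_i).$$
For $z\in\mathcal Z_e$ we have $E[z(V_e)c_e]=z(a_i)\Pr(V_e=a_i)$. By positivity, the orthogonal complement of $c_e$ in $\mathcal Z_e$ is therefore $\{z:z(a_i)=0\}$.

Let $\mathcal K_F$ be the tensor product of the lines spanned by $c_e$ at the read vertices and the whole spaces $\mathcal Z_e$ at the others. The orthogonal complement of $\mathcal K_F$ in $\mathcal L_F$ is spanned by monomials of type II.

The space $\mathcal K_F$ itself is spanned by the products
$$\prod_{j\in S}\big[I\{V_j(v)=v_j\}-p_j(v_j\mid pa_j)\big]$$
over worlds $v$ containing $F$. This is because $F$ does not constrain $v_j$ when $j\in S$ is not read. Expanding these products gives linear combinations of indicators of events (2). So $h$ is orthogonal to $\mathcal K_F$, and its component in $\mathcal L_F$ is a combination of monomials of type II. $\square$

### 6.2 A finer system

*Proof of Theorem 8:* Write $d\mu/d\mu_p=1+h$. Both laws satisfy (3) with the same kernels, so Lemma 9 applies to $h$.

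*Step 1: refine the variables.* A vertex with a single state is left alone. For the others, identify $\mathcal V_i$ with the integers modulo $n_i$. Replace $V_i$ by three vertices:

- a parentless proposal $T_i\in\mathcal V_i$;
- a rejection indicator $B_i\in\{0,1\}$, with parent $T_i$;
- a displacement $N_i\in\mathcal V_i\setminus\{0\}$, with parents $T_i$ and $B_i$.

Put $\phi_i(t,b,n)=t+bn$. The vertices $B_i$ and $N_i$ also have as parents the triples that replace the parents of $V_i$. They read these only through the maps $\phi$.

Let $\nu$ be the law under which the following variables are all independent. Each $T_i$ is uniform, $N_i(pa_i,t,0)$ is constant, and
$$\Pr\{B_i(pa_i,t)=0\}=p_i(t\mid pa_i),$$
$$\Pr\{N_i(pa_i,t,1)=n\}=\frac{p_i(t+n\mid pa_i)}{1-p_i(t\mid pa_i)}.$$
This finer system is an NPSEM. Grouping its triples gives
$$V_i(pa_i)=T_i+B_i(pa_i,T_i)\,N_i(pa_i,T_i,1). \tag{5}$$
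Conditionally on $T=(T_1,\dots,T_M)$, the variables (5) have law $\mu_p$. In particular, they are independent of $T$.

We refer to $B_i(pa_i,\cdot)$ and $N_i(pa_i,\cdot,1)$ as the *private variables* of the entry $(i,pa_i)$.

*Step 2: lift the monomials.* For a monomial $m$ of type I, let $\tilde m$ be $m$ evaluated at (5). For one of type II, choose $e=(i,pa_i)$, $e'$ and $a$ as in the definition. Form $\tilde m$ in the same way, but replace the factor $z_e(V_e)$ by
$$n_i\,z_e\{a+N_i(pa_i,a,1)\}. \tag{6}$$
This factor has mean zero under $\nu$, since $z_e$ has mean zero and vanishes at $a$.

We claim that
$$E_\nu[\tilde m\mid\text{all the variables (5)}]=m. \tag{7}$$
Only type II needs an argument. Condition on $T$ as well.

- If $T_i\ne a$, then $N_i(pa_i,a,1)$ is not used in (5), and (6) has conditional mean zero.
- If $T_i=a$ and $V_e=a$, it is again unused. The conditional mean of (6) is $0=n_iz_e(V_e)$.
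- If $T_i=a$ and $V_e\ne a$, then (6) equals $n_iz_e(V_e)$.

The event $T_i=a$ has conditional probability $1/n_i$ given the variables (5). This proves (7).

*Step 3: no single world sees a lifted monomial.* Take a world $u$ of the finer system, with coordinates $(t_i,b_i,\cdot)$ on the $i$-th triple. Let $v$ be its image under the maps $\phi_i$. The counterfactuals of $u$ consist of $T$, constants, and some private variables of entries contained in $v$. We claim that
$$E_\nu[\tilde m\mid\text{the counterfactuals of }u]=0. \tag{8}$$

Suppose first that $\tilde m$ has an unreplaced factor whose entry is not contained in $v$. The private variables of that entry occur neither in the conditioning nor in any other factor. Integrating them out, given $T$ and all other variables, gives zero. This settles type I. It also settles type II unless $v$ contains $e'$.

If $v$ contains $e'$, then $v_i=a$. A displacement is never zero, so $(t_i,b_i)\ne(a,1)$. Thus $N_i(pa_i,a,1)$ is not a counterfactual of $u$. It occurs only in the factor (6), and integrating it out gives zero. This proves (8).

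*Step 4: perturb.* Lift each monomial in an expansion of $h$, and call the resulting sum $\tilde h$. By (8), $\tilde h$ has mean zero. So $(1+\lambda\tilde h)\nu$ is a probability law for small $\lambda$.

Again by (8), this law agrees with $\nu$ on the counterfactuals of every single world. It is therefore an FFRCISTG. By (7), grouping its triples gives
$$(1+\lambda h)\mu_p=(1-\lambda)\mu_p+\lambda\mu.\qquad\square$$

### 6.3 Identified parameters

*Proof of Theorem 3(c):* The MCM is the largest such theory by (T3) and Lemma 2. Every such theory $\mathcal T$ contains the aggregates. Proposition 11 in Appendix B shows that the aggregates themselves form such a theory.

A parameter identified under the MCM is identified under $\mathcal T$. Conversely, suppose that a rational parameter $\psi$ differs at two positive MCMs $\mu$ and $\mu'$ with the same data. Form the mixtures $\mu_\lambda$ and $\mu'_\lambda$ of Theorem 8. Mixing changes neither set of kernels, so their data still agree.

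The difference $\psi(\mu_\lambda)-\psi(\mu'_\lambda)$ is a rational function of $\lambda$ that is defined and nonzero at $\lambda=1$. It is therefore defined and nonzero for all but finitely many $\lambda$. For small $\lambda$, both mixtures lie in $\mathcal T$. Hence $\psi$ is not identified under $\mathcal T$.

Finally, suppose that the MCM identifies $E[g]$. Take any positive $p$ and any $h$ orthogonal in $L^2(\mu_p)$ to the indicators of the events (2). For small $\epsilon$, the law $(1+\epsilon h)\mu_p$ is an MCM with kernels $p$. So $g$ is orthogonal to every such $h$, and therefore lies in the span of those indicators. $\square$

## 7 The Three Rules Together

Example 1 already shows that no theory obeys all three rules. We now show that together they can produce arbitrary confounding.

*Proof of Theorem 3(d):* Take any system, and label one state of each vertex as $0$. Introduce the constants $X_i$ of its open form. Introduce also a selector $Q$ with states $1,\dots,M$, fixed at 1. Give these vertices a single child $W=(W_1,\dots,W_M)$, where
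$$W_j(q,x)=\begin{cases}V_j(x)&\text{if }q=j,\\ 0&\text{otherwise.}\end{cases}$$
This is an NPSEM, since only one table is random. In each world at most one component of $W$ is random. We may therefore split $W$, giving $W_j$ the parent $Q$ and the parents that $V_j$ has in the open form.

Suppose that $Q$ is fixed at $j$ and has children $W_j,\dots,W_M$. Carry out the following steps.

1. Group $\{Q,W_j\}$. The new vertex has table $x\mapsto\{j,V_j(x)\}$.
2. Record this vertex, and fix the copy at $(j+1,0)$. If $j=M$, fix it at any value.
3. The starred vertex is now childless. Recode it by its second coordinate, obtaining the vertex $V_j$ of the open form.
4. Recode the copy by its first coordinate, which is all that its children read. Call it $Q$ again.

After doing this for $j=1,\dots,M$, we have the open form together with an isolated constant $Q$. Remove $Q$ by grouping it with $V_M$ and retaining only $V_M$. Tying now gives the original system. $\square$

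## 8 Conclusion

Table 1 summarizes the results. By Theorem 3, its last two columns are the same for every theory that obeys the two rules marked in the row.

| Model | Grouping | Splitting | Recording | ETT, three or more levels | PDE |
|---|---|---|---|---|---|
| MCM | Y | Y | N | N | N |
| FFRCISTG | N | Y | Y | Y | N |
| NPSEM | Y | N | Y | Y | Y |

Table 1: The rules obeyed by each model, and whether it identifies the ETT in $X\to Y$ and the PDE in RR's Figure 1.

Each position has a definite cost. An advocate of the NPSEM must deny that outcomes which are independent in every experiment can always be drawn as separate, unconfounded vertices. An advocate of the MCM can identify no counterfactual mean beyond linear combinations of the results of ordinary experiments.

An advocate of the FFRCISTG model may reasonably object that the natural value of a temporally extended exposure cannot be recorded before its first part is overridden. But the correctness of a graph then depends on a privileged choice of variables. An FFRCISTG for monthly smoking need not give an FFRCISTG for yearly smoking.

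The theorem does not say which rule to abandon. Nor does it classify theories that obey only one rule; Appendix C shows that there are infinitely many of these.

## Appendix A: Groupings that Preserve the FFRCISTG Model

**Proposition 10** *Let $C$ be a set of vertices that may be grouped. If no vertex of $C$ has both a child in $C$ and a child outside $C$, then grouping $C$ preserves the FFRCISTG model. If some vertex has both, and all state spaces have at least two elements, then grouping $C$ with $\phi$ the identity takes some positive FFRCISTG outside the model.*

*Proof:* For the first statement, lift a world of the grouped system to an old world $v$. For a value $u_C$, let $v'$ agree with $u_C$ at the vertices of $C$ that have a child in $C$, and with $v$ elsewhere. Then
$$\{V_C(pa)=u_C\}=\bigcap_{j\in C}\{V_j(v')=u_j\}.$$
By hypothesis, $V_k(v')=V_k(v)$ for $k\notin C$. Independence in the world $v'$, followed by summation as in (4), proves the claim.

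For the second, let $i\in C$ have children $j\in C$ and $k\notin C$. Let $\mathbf 0$ be the world with all coordinates zero, and let $v$ differ from it only in that $v_i=1$. Multiply the uniform law by
$$1+\epsilon\,z\{V_j(\mathbf 0)\}\,z'\{V_k(v)\},$$
where $z$ and $z'$ have mean zero, $z(0)\ne0$, $z'\neq0$, and $\epsilon>0$ is small. No world contains both entries, so this is a positive FFRCISTG.

In the grouped world $v$, the natural value of $W$ is zero on the event $\bigcap_{l\in C}\{V_l(\mathbf 0)=0\}$. This event is correlated with $z'\{V_k(v)\}$, so the grouped system is not an FFRCISTG. $\square$

## Appendix B: An MCM that is not an Aggregate

A *block representation* of a system on $G$ is an FFRCISTG whose vertices are partitioned into blocks $C_1,\dots,C_M$, with surjections $\phi_j$ from the joint states of $C_j$ to $\mathcal V_j$. Arrows between blocks must follow arrows of $G$. We also require
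$$V_j(pa_j)=\phi_j\{V_{C_j}(u)\}$$
whenever the values $u$ of the parent blocks map to $pa_j$.

**Proposition 11** *The aggregates are exactly the systems with a block representation. They form a theory that obeys grouping and splitting.*

*Proof:* An FFRCISTG represents itself. Grouping preserves representability: merge the blocks and compose the maps.

Conversely, take a representation. After adding arrows that the tables ignore, we may assume that every arrow of $G$ is represented. Group the blocks in reverse topological order. When a block is reached, its children have already been grouped, and they read it only through its map. So the system is an aggregate.

Condition (T1) is immediate, and (T3) follows from Lemma 2. To fix a vertex, fix its block at a preimage of the desired value.

To tie $X$ to $W$, choose a right inverse $\sigma$ of $\phi_X$ and delete the block of $X$. Let its children read $\sigma\{\phi_W(u)\}$, where $u$ is the value of the block of $W$. Each new world determines an old one, so the finer system remains an FFRCISTG.

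To split a childless vertex, first group its block. This preserves the FFRCISTG model by Proposition 10. Then split the resulting vertex, which preserves the model by Lemma 2. $\square$

Theorem 8 does not extend to $\lambda=1$. The obstruction resembles the finding of Gill et al. (1997) that some coarsening-at-random laws have no sequential explanation.

**Proposition 12** *Consider an aggregate on $X\to Y$, with $X\in\{0,1,2\}$, $Y$ binary and $E[Y(1)]=E[Y(2)]=1/2$. Then*
$$\big|E[Y(1)\mid X=0]-\tfrac12\big|+\big|E[Y(2)\mid X=0]-\tfrac12\big|\le\tfrac12 \tag{9}$$
*whenever $\Pr(X=0)>0$.*

*Proof:* Take a block representation. By Proposition 10, we may assume that the block of $Y$ is a single vertex. Write $X=\phi(A_1,\dots,A_n)$, with the $A_m$ in topological order.

Let $\tau$ be the first $m$ such that all completions of $(A_1,\dots,A_m)$ have the same image under $\phi$. Since $\phi$ is onto, $\tau\ge1$. On $\{X=0\}$, the sequence $(A_1,\dots,A_{\tau-1})$ has a completion with image 1 or 2. Let $F_1$ be the part of $\{X=0\}$ on which it has one with image 1, and let $F_2$ be the remainder.

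Each $F_l$ is a disjoint union of events $\{A_1=a_1,\dots,A_m=a_m\}$ for which $(a_1,\dots,a_{m-1})$ has a completion $u$ with $\phi(u)=l$. Such an event equals
$$\{A_1(u)=a_1,\dots,A_m(u)=a_m\},$$
which is independent of $Y(u)=Y(l)$. Hence $F_l$ is independent of $Y(l)$. It follows that
$$\big|E[\{Y(1)-\tfrac12\}I(X=0)]\big|\le\tfrac12\Pr(F_2),$$
and likewise with 1 and 2 interchanged. Add the two inequalities and divide by $\Pr(X=0)$. $\square$

Consider the Dirichlet example in RR's Appendix A.2, with all three parameters equal to $\alpha$. It is a positive MCM with $E[Y(x)]=1/2$ and
$$E[Y(1)\mid X=0]=\frac{\alpha}{2\alpha+1},\qquad E[Y(2)\mid X=0]=\frac{\alpha+1}{2\alpha+1}.$$
The left side of (9) is $1/(2\alpha+1)$. For $\alpha<1/2$, their example therefore cannot be obtained by grouping any finite FFRCISTG. In particular, the smallest and largest theories in Theorem 3(c) differ.

## Appendix C: One Rule Does Not Suffice

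**Proposition 13** *Each of the three rules is obeyed by infinitely many theories, no two of which identify the same counterfactual means.*

*Proof:* For $k\ge1$, define three classes by requiring mutual independence of the events (1) in the following cases.

- $\mathcal R_k$: there are at most $k$ distinct worlds among the $v^j$.
- $\mathcal S_k$: all the $v^j$ equal one world $v$, and $w$ differs from $v$ in at most $k$ coordinates.
- $\mathcal G_k$: the events are restricted to $j$ in a set $S$, there are at most $k$ distinct worlds, and $v^j_i=w_i$ for every arrow $V_i\to V_j$ within $S$.

Each class lies between the NPSEM and the MCM and decreases with $k$. The arguments of Lemma 2 show that all are closed under fixing and tying, that $\mathcal R_k$ obeys recording, and that $\mathcal S_k$ obeys splitting.

To see that $\mathcal G_k$ obeys grouping, suppose first that $W\in S$. Use (4), and replace the $W$-coordinate of every world by the value $v_C$ being summed over. The children of $W$ in $S$ read $\phi(v_C)$, so their events are unchanged. If $W\notin S$, lift the worlds by a right inverse of $\phi$. Neither step increases the number of worlds or violates the condition on arrows.

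It remains to separate consecutive classes. Let $X$ have states $1,\dots,k+1$ and binary children $Y_1,\dots,Y_{k+1}$. Both $\mathcal R_{k+1}$ and $\mathcal G_{k+1}$ identify $\Pr\{Y_l(l)=1\text{ for all }l\}$ from the kernels. Multiplying the uniform law by $1+\frac12\prod_ls(Y_l(l))$ changes this probability but not the kernels. The result lies in $\mathcal R_k\subseteq\mathcal G_k$.

Now let $X_1,\dots,X_{k+1}$ be ternary parentless vertices with a binary child $Y$. The class $\mathcal S_{k+1}$ identifies
$$\Pr\{X_l=1\text{ for all }l,\ Y(0,\dots,0)=1\}.$$
Multiplying the uniform law by $1+\frac12s(Y(0,\dots,0))\prod_l\zeta(X_l)$ changes this probability but not the kernels. The result lies in $\mathcal S_k$, because $\zeta$ has mean zero and $\zeta(0)=0$. $\square$

## References

- Anand, T. V., A. H. Ribeiro, J. Tian, and E. Bareinboim (2023). Causal effect identification in cluster DAGs. In *Proceedings of the 37th AAAI Conference on Artificial Intelligence*.
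- Dawid, A. P. (2021). Decision-theoretic foundations for statistical causality. *Journal of Causal Inference* 9, 39–77.
- Geneletti, S. and A. P. Dawid (2007). Defining and identifying the effect of treatment on the treated. Technical Report 3, Imperial College London.
- Gill, R. D., M. J. van der Laan, and J. M. Robins (1997). Coarsening at random: characterizations, conjectures, counter-examples. In *Proceedings of the First Seattle Symposium in Biostatistics*, pp. 255–294. Springer.
- Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 293–325.
- Levis, A. W. and M. Bonvini (2026). Sharp mediation analysis with recanting witnesses. arXiv:2612.15458.
- Nabi, R. and D. Benkeser (2026). Formulating cross-world mediation estimands through single-world mixtures. arXiv:2609.27075.
- Nykänen, J., O. Tabell, S. Tikka, and J. Karvanen (2026). Invariance of clustering operations in causal effect identification. arXiv:2610.03101.
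- Pearl, J. (2000). *Causality*. Cambridge University Press.
- Pearl, J. (2001). Direct and indirect effects. In *Proceedings of the 17th Conference on Uncertainty in Artificial Intelligence*, pp. 411–420.
- Richardson, T. S. and J. M. Robins (2013). Single world intervention graphs (SWIGs). Working Paper 128, Center for Statistics and the Social Sciences, University of Washington.
- Richardson, T. S. and J. M. Robins (2023). Potential outcome and decision theoretic foundations for statistical causality. *Journal of Causal Inference* 11.
- Robins, J. M. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. *Mathematical Modelling* 7, 1393–1512.
- Robins, J. M. and T. S. Richardson (2010). Alternative graphical causal models and the identification of direct effects. Working Paper 100, Center for Statistics and the Social Sciences, University of Washington.
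- Robins, J. M., T. S. Richardson, and I. Shpitser (2022). An interventionist approach to mediation analysis. In *Probabilistic and Causal Inference: The Works of Judea Pearl*. ACM. arXiv:2008.06019.
- Robins, J. M., T. J. VanderWeele, and T. S. Richardson (2007). Discussion of "Causal effects in the presence of non compliance: a latent variable interpretation" by A. Forcina. *Metron* LXIV(3), 288–298.
- Shpitser, I. and J. Pearl (2008). Complete identification methods for the causal hierarchy. *Journal of Machine Learning Research* 9, 1941–1979.
- Shpitser, I. and E. Tchetgen Tchetgen (2016). Causal inference with a graphical hierarchy of interventions. *Ann. Statist.* 44, 2433–2466.
- Zhao, Q. (2025). On statistical and causal models associated with acyclic directed mixed graphs. arXiv:2501.03048.
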